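# Best of Many Worlds: Adaptivity in Bandits Is Decided by Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when one bandit algorithm can satisfy many regret guarantees at once. The guarantees may concern different model classes, different benchmarks, and stochastic, oblivious or adaptive environments. We prove that it suffices to check them two at a time. If every two of $M$ high-probability guarantees are met by some algorithm, then a single algorithm meets all of them, at the following price. Up to logarithmic factors, a bound $B(t)$ becomes $MB(t/M)+\sqrt{Mt}$, or $MB(t/M)+M/\Delta$ under a gap $\Delta$. The term $MB(t/M)$ is unavoidable, and for nested classes the price is polylogarithmic however many classes there are. The reduction is black-box, does not know the guarantees, and needs no stability assumption. The same method shows that the median of three bandit algorithms can always be matched, although the best of two cannot. More generally, the guarantees shared within prescribed groups of algorithms can be kept at a cost polylogarithmic in the horizon exactly when every two groups intersect.

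## 1 Introduction

A bandit algorithm is usually designed for one kind of environment and then used without knowing which kind it faces. One would therefore like it to carry many guarantees at once. Work on this goal has produced two kinds of results.

**Algorithms for particular combinations.** Best-of-both-worlds algorithms combine a stochastic and an adversarial guarantee (Bubeck and Slivkins, 2012; Zimmert and Seldin, 2019; Dann et al., 2023). Model selection algorithms combine guarantees for several classes (Agarwal et al., 2017; Pacchiano et al., 2020; Cutkosky et al., 2021). Pacchiano, Dann and Gentile (2022) obtained both for nested classes, which took a new algorithm and new conditions on the base learners.

**Impossibility results.** The exploration that one guarantee requires can violate another by a polynomial factor (Lattimore, 2015; Auer and Chiang, 2016; Locatelli and Carpentier, 2018; Marinov and Zimmert, 2021). These obstructions already appear between two guarantees.

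Are there obstructions of higher order? If three guarantees could be compatible in pairs but polynomially incompatible as a triple, every new combination would be a new problem. We show that this cannot happen for regret bounds of order at least $\sqrt t$, nor for bounds of order at least $1/\Delta$ under a gap $\Delta$. Our results apply to any repeated decision problem in which the learner observes its own bounded reward.

1. **Pairs suffice** (Theorem 2). Given an algorithm for each pair among $M$ guarantees, we build one for all $M$. Up to logarithms, $R\sqrt t$ becomes $R\sqrt{Mt}$ and $R^2/\Delta$ becomes $MR^2/\Delta$, for $R\ge1$. Both factors are optimal. For nested classes the dependence on $M$ disappears (Corollary 1).
2. **Majorities can be matched** (Theorem 3). Given $n$ arbitrary algorithms, one master keeps every guarantee that more than half of them satisfy, at a cost polynomial in $n$ and $\log T$. The threshold one half is exact.

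The main difficulty was identified by Pacchiano et al. (2022). In a stochastic environment, a base learner that falls far behind another has large regret and can be eliminated. In an adversarial environment, the other learner may simply have negative regret, so the comparison refutes nothing. Their remedy modifies the base learners so that each can follow those above it in a hierarchy.

We leave the learners unchanged and use the negative regret. Consider three learners and any guarantee met by two of them. We give each learner a fixed share of the rounds, which preserves its guarantees. This is costly only when some learner falls far behind the master. The master has then earned a *surplus* for every guarantee that this learner meets. We drop the learner, and at least one of the remaining two still meets our guarantee. When a second learner is dropped, every guarantee shared by two learners has earned a surplus. We then restart all three with a doubled tolerance, which the surplus pays for. Doubling keeps the number of restarts logarithmic.

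**Related work.** The closest work is Pacchiano et al. (2022), which extends regret balancing (Abbasi-Yadkori et al., 2020; Cutkosky et al., 2021) to adversarial rewards. We take from it the use of fixed sampling rates and importance-weighted comparisons. It needs nested classes, candidate regret bounds, stability and extendability. Corral and its refinements (Agarwal et al., 2017; Marinov and Zimmert, 2021) need stability and lose a polynomial factor between classes of different complexity. That loss is sometimes necessary, and our theorem shows that any necessary loss, beyond the price above, is already forced by two classes. We know of no earlier reduction from many guarantees to two in bandits.

Paying for exploration with negative regret is an idea found in Auer and Chiang (2016), Agarwal et al. (2017) and Qian and Wei (2026). Zhang (2026) doubles a learning rate when enough credit has accumulated, to obtain switching regret bounds. Our weights are a variant of Prod (Cesa-Bianchi et al., 2007), mixed over learning rates as in Koolen and van Erven (2015), with the estimator of EXP4 (Auer et al., 2002). The gap case uses self-bounding (Zimmert and Seldin, 2019). Arora et al. (2021) take the median of copies of one stochastic algorithm to boost confidence. Outside bandits, pairwise comparisons underlie the method of Lepski (1990), and the link between majorities and pairwise conditions is due to Baker and Pixley (1975).

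## 2 Problem Setting and Assumptions

Fix an action set $\mathcal A$ and a horizon $T\ge3$. An *instance* $z$ specifies, for each action $a$, the distribution of a feedback pair $(r,o)$. Here $r\in[0,1]$ is a reward with mean $\mu_z(a)$, and $o$ is an arbitrary observation. In each round $t\le T$:

1. The environment selects an instance $z_t$, or ends the game.
2. Without seeing $z_t$, the learner draws an action $a_t$.
3. The learner observes feedback $(r_t,o_t)$ drawn from $z_t$ at $a_t$.

Contextual bandits and episodic reinforcement learning are included by letting actions be policies and placing the context or trajectory in $o$.

An environment is *oblivious* if its sequence of instances is fixed in advance, and *stochastic* if that sequence is also constant. It is *adaptive* if $z_t$ may be a randomized function of the past. A *learner* maps its history of actions and feedback to a distribution over actions. Every randomized algorithm has this form: take the conditional law of its next action given its history.

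A *benchmark* $\pi$ maps instances to actions. The regret against a class $\Pi$ of benchmarks is
$$\operatorname{Reg}(t,\Pi)=\max_{\pi\in\Pi}\sum_{s=1}^t\big[\mu_{z_s}(\pi(z_s))-\mu_{z_s}(a_s)\big].$$
Constant maps give the usual adversarial regret. The map to the best action gives pseudo-regret and dynamic regret. Instances may carry hidden time stamps, so switching benchmarks are also covered.

**Definition 1 (Guarantee).** A *guarantee* is a triple $(\mathcal E,\Pi,B)$, where:

- $\mathcal E$ consists of all oblivious environments, or of all adaptive environments, whose sequence of instances always lies in a set $\mathcal S$ closed under taking subsequences;
- $\Pi$ is a finite class of benchmarks;
- $B:[0,\infty)\to[0,\infty)$ is concave and nondecreasing.

Fix $\delta\in(0,1)$. A learner *meets* the guarantee if, in every environment of $\mathcal E$, with probability at least $1-\delta$ it has $\operatorname{Reg}(t,\Pi)\le B(t)$ for all $t$.

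The guarantee *has gap* $\Delta\in(0,1]$ if $\Pi=\{\pi\}$ and every instance $z$ occurring in $\mathcal S$ satisfies $\mu_z(\pi(z))\ge\mu_z(a)+\Delta$ for all $a\ne\pi(z)$.

Closure under subsequences holds for the repetitions of one instance and for arbitrary sequences from a model class. It also holds under a budget on switches, variation or corruption. An instance-dependent bound is a family of guarantees, one per instance. For oblivious environments, finiteness of $\Pi$ is no restriction, since only the best benchmark for each of the $T$ prefixes matters.

### 2.1 Inheriting guarantees

A *master* is a learner that may start copies of given base learners, sample their next actions, and append action–feedback pairs to their histories.

**Definition 2 (Inheritance).** A learner *inherits* $(\mathcal E,\Pi,B)$ *at price* $\Lambda$ if, in every environment of $\mathcal E$, the following holds with probability at least $1-\Lambda\delta$ for all $t\le T$. With $\ell=\ln(\Lambda|\Pi|/\delta)$,
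$$\operatorname{Reg}(t,\Pi)\le 2\Lambda B(t/\Lambda)+O\big(\sqrt{\Lambda t\ell}\big),\tag{1}$$
and, if the guarantee has gap $\Delta$,
$$\operatorname{Reg}(t,\Pi)\le 6\Lambda B(t/\Lambda)+O(\Lambda\ell/\Delta).\tag{2}$$

Throughout, $O$ hides absolute constants, and $\tilde O$ also hides polylogarithmic factors in $M$, $T$ and $1/\delta$. The quantity $\Lambda B(t/\Lambda)$ is what $\Lambda$ copies of a learner would incur by taking turns. For $B(t)=R\sqrt t$ it equals $R\sqrt{\Lambda t}$.

## 3 Regret Balancing with a Surplus

Let $\mathcal Q$ be a nonempty family of sets of base learners. We want to inherit, for every $Q\in\mathcal Q$, every guarantee met by all learners in $Q$. Algorithm 1, called Bank, reduces this to a combinatorial scheduling problem.

A *run* is a fresh copy of a base learner. It is active on an interval of rounds, its *lifetime*. A *scheduler* starts and stops runs and ends epochs. It comes with two parameters $N,W\ge1$, described in Definition 3, from which we set
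$$J=\lceil\log_2T\rceil,\quad h=2\ln(8JNW),\quad L=3Wh,\quad \rho=\frac1{N(L+3)},\quad \Lambda=\frac{JW}{\rho}.\tag{3}$$

**Algorithm 1: Bank.** For each epoch $e=1,2,\dots$, set $b=2^e$, stop all runs, and reset the scheduler. In each round $t$ of the epoch:

1. The scheduler may start runs. A new run $c$ has an empty history, $G_c=0$, and $X_{c,k}=1$ for $k=0,\dots,J-1$.
2. For active runs, set $w_c=1+\frac1J\sum_k2^{-k}X_{c,k}$ and $q_c=w_c/\sum_{c'\text{ active}}w_{c'}$.
3. Each active run independently proposes an action $a^c_t$. Draw $c_t\sim q$, play $a_t=a_t^{c_t}$, and observe $(r_t,o_t)$.
4. With probability $\rho/q_{c_t}$, *feed* $c_t$ by appending $(a_t,r_t,o_t)$ to its history. No other history changes.
5. Let $p_t=\sum_{c:\,a_t^c=a_t}q_c$. For every active $c$ and every $k$, set
$$g_{c,t}=r_t\Big(\frac{\mathbf 1\{a_t^c=a_t\}}{p_t}-1\Big),\qquad G_c\leftarrow G_c+g_{c,t},\qquad X_{c,k}\leftarrow X_{c,k}\Big(1+\frac{g_{c,t}}{2^kb}\Big).$$
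6. *Drop*, that is, deactivate, every active run with $G_c\le-Lb$. The scheduler may then stop further runs or end the epoch.

**Feeding at a fixed rate.** Every active run is fed with probability exactly $\rho$, and it receives unmodified feedback. It therefore faces a random subsequence of the environment, where its original guarantees apply. This is why no stability assumption is needed.

**Dropping runs.** The score $G_c$ estimates how far run $c$ is ahead of the master. The products $X_{c,k}$ prevent any run from getting much more than $hb$ ahead. The constant $1$ in $w_c$ forces exploration, and dropping limits its cost. A dropped run is at least $Lb$ behind, which is far more than $hb$.

**Covering time by runs.** To turn these comparisons into regret bounds, we piece together runs that meet the guarantee. Only initial segments of their lifetimes can be used, because a learner may later give back any negative regret it has accumulated.

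A *$Q$-cover* of an interval $E$ is a finite collection of triples $(c,I,\lambda)$ with $\sum\lambda\mathbf 1_I=\mathbf 1_E$. In each triple, $c$ is a run of a learner in $Q$, $I$ is an initial segment of its lifetime, and $\lambda>0$. The *weight* of the cover is $\sum\lambda$.

**Definition 3 (Scheduler).** An *$(N,W)$-scheduler for $\mathcal Q$* satisfies the following in each epoch, whichever runs are dropped.

- **(S1)** It starts at most $N$ runs, and at least one run is active in every round.
- **(S2)** For every $Q\in\mathcal Q$ and every round $t$ of the epoch, the epoch's rounds up to $t$ have a $Q$-cover of weight at most $W$.
- **(S3)** If it ends the epoch at $t$, this cover can be chosen to contain the entire lifetime of a dropped run with $\lambda=1$.

In Appendix B we prove the following.

**Theorem 1.** *Run Bank with an $(N,W)$-scheduler for $\mathcal Q$. For every $Q\in\mathcal Q$, it inherits every guarantee met by all learners in $Q$, at price $\Lambda=O\big(JNW^2\ln(8JNW)\big)$.*

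## 4 Many Guarantees from Pairwise Guarantees

Our main result is the following.

**Theorem 2.** *Let $M\ge2$, and let a learner $\mathbb A_{ij}=\mathbb A_{ji}$ be given for all distinct $i,j\in[M]$. There is a master, given only $M$, $T$ and these learners, that for every $i$ inherits every guarantee met by all of the $\mathbb A_{ij}$, $j\ne i$, at price*
$$\Lambda=O\big(M\ln^5M\cdot\ln T\cdot\ln(M\ln T)\big).$$
*It queries at most $2M$ runs per round.*

In particular, suppose every two of $M$ guarantees are met by some learner. Then one learner inherits all of them at price $\tilde O(M)$. The master does not know the guarantees, so each index $i$ may stand for a whole family of them. An example is an adversarial bound for class $i$ together with a gap-dependent bound for each of its stochastic instances.

Appendix A shows that the term $MB(t/M)$ is necessary. It also shows that, without a gap, an additive term of order $\sqrt T$ is necessary even for $M=3$.

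Call $\mathcal Q$ *intersecting* if $Q\cap Q'\ne\emptyset$ for all $Q,Q'\in\mathcal Q$. The next theorem characterizes the families for which black-box aggregation is possible.

**Theorem 3.** *Let $\mathcal Q$ be a nonempty family of nonempty subsets of $[n]$.*

1. *If $\mathcal Q$ is intersecting, then for any $n$ base learners one master inherits, for every $Q\in\mathcal Q$, all guarantees met by all learners in $Q$, at price $O(n^2\ln T\cdot\ln(n\ln T))$.*
2. *Otherwise, with $\delta=1/T$, there are stochastic multi-armed bandit problems and base learners for which no learner does so at price $o(T^{1/4})$.*

Strict majorities form an intersecting family. For example, suppose three learners have unknown bounds $R_1\sqrt t$, $R_2\sqrt t$ and $R_3\sqrt t$ on some class. Then the master has regret
$$O\Big(\big(\operatorname{median}(R_1,R_2,R_3)+\sqrt\ell\big)\sqrt{t\ln T\ln\ln T}\Big).$$
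The same master achieves this on every class, however the ranking of the three learners changes between classes.

We now describe the two schedulers. They are analyzed in Appendix C.

### 4.1 First Scheduler: Intersecting Families

At the start of an epoch, all $n$ learners are *alive* and we start one run of each. When a run is dropped, its learner *dies* and all runs of that learner are stopped.

After a round with a death, we check whether the living learners still contain a member of $\mathcal Q$. If they do not, the epoch ends. If they do, we start one more run of every living learner, and their older runs continue.

### 4.2 Second Scheduler: Pairs

Applied to the $\binom M2$ pair learners, the first scheduler would cost about $M^4$. To reach $M$, we run only $O(M)$ of them at a time and give more runs to an index that keeps losing them.

Let $\mathbb A_{jj}$ be any one of the $\mathbb A_{ij}$ with $i\ne j$. Put $Q_j=\{\mathbb A_{ij}:i\in[M]\}$ and $H=4+2\ln M$. At the start of an epoch, each index $j$ is *unpaid*, owns $m_j=1$ empty slot, and has a counter $D_j=0$.

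Before each round, we fill the empty slots one at a time. A slot owned by $j$ receives a new run of $\mathbb A_{ij}$, and $i$ is called the *partner* of that run. We choose $i$ to be an unpaid index that is currently the partner of the fewest active runs.

After each round:

- **(a)** For every dropped run, empty its slot, mark its partner *paid*, and increase its owner's counter by one.
- **(b)** If $D_j\ge Hm_j$, stop all runs owned by $j$, double $m_j$, and reset $D_j$ to zero.
- **(c)** If $j$ has just become paid, stop all runs owned by $j$.
- **(d)** If all indices are paid, end the epoch.

Stopping a run empties its slot.

### 4.3 Consequences for Model Selection

**Corollary 1 (Nested classes).** *Consider any finite chain of guarantees $(\mathcal E_i,\Pi_i,R_i\sqrt t)$ in which $\mathcal E_i$, $\Pi_i$ and $R_i$ are nondecreasing and $R_i^2\ge\max\{1,\ln|\Pi_i|\}$. Suppose every two of them are met by some learner. Then one learner satisfies the following for each $i$ and each environment in $\mathcal E_i$. With probability $1-\delta\operatorname{polylog}(T)$,*
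$$\operatorname{Reg}(t,\Pi_i)\le\operatorname{polylog}(T/\delta)\,R_i\sqrt t\qquad\text{for all }t\le T.$$
*The bound does not depend on the length of the chain.*

For regret exponents the reduction is exact. Fix $M\ge3$, and for every $T$ fix $M$ pairs $(\mathcal E_i,\Pi_i)$ with $\ln|\Pi_i|\le T^{o(1)}$. Call exponents $\alpha_i$, for a set of indices $i$, *jointly achievable* if some sequence of learners meets the corresponding guarantees with constant bounds $T^{\alpha_i+o(1)}$ and $\delta=T^{-\Omega(1)}$.

**Corollary 2 (Exponents).** *Exponents $\alpha_1,\dots,\alpha_M\ge1/2$ are jointly achievable if and only if every two of them are. The statement fails if $1/2$ is replaced by any smaller number.*

**Where pair learners come from.** Suppose mean rewards are linear in one of $M$ feature maps $\phi_i:\mathcal A\to\mathbb R^{d_i}$, which need not be nested. If they are linear in $\phi_i$, they are also linear in $(\phi_i,\phi_j)$ for every $j$.

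When all $d_i=d$, any algorithm for dimension $2d$ can therefore serve as $\mathbb A_{ij}$. The master inherits each of its guarantees that depends on the features only through their dimension, whether adversarial, gap-dependent or non-stationary.

When the dimensions differ, one can use the two-class case of Pacchiano et al. (2022). For two nested classes of complexities $R\le R'$, their main theorem gives, up to logarithms, regret $R_\star^2\sqrt t/R$ and stochastic regret $R_\star^2R'^2/(R^2\Delta)$. Here $R_\star$ is the complexity of the smallest well-specified class. Apply it to $\phi_i$ and $(\phi_i,\phi_j)$ for $d_i\le d_j$, with $R_i=\sqrt{d_i\ln|\mathcal A|}$. When $\phi_i$ is correct, Theorem 2 then gives, up to logarithms,
$$\frac{R_i^2}{R_{\min}}\sqrt{Mt}\qquad\text{and}\qquad\frac{M\,R_i^2R_{\max}^2}{R_{\min}^2\,\Delta}.$$
Their $M$-class theorem requires nesting, and its factors grow up to $M^{3/2}$ and $M^3$ respectively. Improving the dependence on $M$ was one of their closing questions.

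## 5 Conclusions

At regret scale $\sqrt t$ and above, and at scale $1/\Delta$ under a gap, conflicts among bandit guarantees are conflicts between two of them, up to a price that is optimal in $M$. To build an adaptive algorithm it is enough to solve the two-class problems. To prove a polynomial impossibility for a nested hierarchy, two-class arguments lose nothing.

Our results do not decide which pairs are compatible, as this depends on the problem. They concern high-probability guarantees with a known horizon and do not cover bounds that hold only in expectation. We have not optimized the logarithmic factors, and we do not know the best dependence on $n$ in Theorem 3.

## A Lower Bounds in Stochastic Environments

Standard multi-armed bandit constructions suffice. Part 1 below is a noiseless version of the trade-off of Lattimore (2015). The benchmark is always the best arm, and the guarantees said to be met hold with probability one.

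**Proposition 1.**

1. *Let $K=\lceil T^{3/4}\rceil$. There are two guarantees, with bounds $0$ and $K$, each met by some learner, such that the following holds. Every learner has, with probability at least $1/4$, regret at least $K/4$ in an environment of the first or at least $T/2$ in an environment of the second.*
2. *For $M\ge2$ and $K\ge1$, there are $M$ guarantees with gap $1$ and bound $B(t)=\min\{t,2K\}$, every two of which are met by some learner. For every learner and every $t$, in one of their environments the regret at time $t$ is at least $MB(t/M)/8$ with probability at least $1/2$.*
3. *For $M\ge3$, there are $M$ guarantees with bound $0$, every $M-1$ of which are met by some learner. For every learner, in one of their environments the regret is at least $\sqrt T/(3M^2)$ with probability at least $1/(2M)$.*

In part 2 we have both $B(t)\le2K$ and $B(t)\le\sqrt{2Kt}$. At $t=MK$, the regret exceeds these bounds by factors $\Omega(M)$ and $\Omega(\sqrt M)$. These are the two factors in the introduction.

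*Proof.* **Part 1.** Take arms $0,\dots,K$ with deterministic rewards. In the null environment, arm $0$ pays $1/2$ and the others pay $0$. Environment $k\in[K]$ differs only in that arm $k$ pays $1$.

The first guarantee covers the null environment and is met by always pulling arm $0$. The second covers all $K+1$ environments and is met by trying arms $1,\dots,K$ and then committing to the best arm.

Run any learner in the null environment. If, with probability at least $1/2$, it tries more than $K/2$ of the arms in $[K]$, the first alternative holds. Otherwise the expected number of untried arms in $[K]$ is at least $K/4$, so some arm $k$ is untried with probability at least $1/4$. That event has the same probability in environment $k$, where it implies regret at least $T/2$.

**Part 2.** Take $M$ groups of $K$ arms. One arm pays $1$ and the rest pay $0$. Guarantee $i$ covers the environments whose paying arm is in group $i$. Searching groups $i$ and $j$ meets guarantees $i$ and $j$.

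Let $t'=\min\{t,\lfloor MK/2\rfloor\}$. On all-zero rewards, any learner leaves some fixed arm untried for $t'$ rounds with probability at least $1/2$. Make that arm the paying one. With the same probability the regret is at least
$$t'\ge\min\{t,2MK\}/8=MB(t/M)/8.$$

**Part 3.** Take $M$ Bernoulli arms and $\epsilon=1/(3M\sqrt T)$. Guarantee $i$ covers the environment in which arm $i$ has mean $1/2-\epsilon$ and the others have mean $1/2$. Always pulling arm $j$ meets every guarantee except the $j$-th.

When all means are $1/2$, some arm $i$ is pulled at least $T/M$ times with probability at least $1/M$. The KL divergence from this experiment to environment $i$ is at most $4T\epsilon^2$. By Pinsker's inequality, the probability changes by at most $\epsilon\sqrt{2T}<1/(2M)$. On this event, the regret in environment $i$ is at least $\epsilon T/M$. ∎

## B Analysis of Bank

Fix $Q\in\mathcal Q$, a guarantee $(\mathcal E,\Pi,B)$ met by all learners in $Q$, and an environment in $\mathcal E$. By (3), $h\ge4$ and $\Lambda\ge8JNW$. Hence $\ell\ge1$ and $h\le2\ell$.

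For a run $c$, an initial segment $I$ of its lifetime, and $\beta\in\{2,4,\dots,2^J\}$, define
$$\Gamma_\beta(c,I)=\sum_{s\in I}\big(g_{c,s}-g_{c,s}^2/\beta\big).$$
Theorem 1 follows from one deterministic and one probabilistic lemma.

**Lemma 1 (Weights).** *Every active run has $q_c\ge\rho$, so Bank is well defined. At most $J$ epochs begin. In an epoch with parameter $b$, we have $\Gamma_\beta(c,I)\le h(b+\beta)$ for all $c$, $I$ and $\beta$.*

Call $(\theta,\beta,\kappa)$ *admissible* if $\beta\in\{2,4,\dots,2^J\}$ and one of the following holds:

- $\theta=0$, $\rho\beta\ge4$ and $\kappa=30/(\rho\beta)$;
- the guarantee has gap $\Delta$, $\theta=1/2$, $\rho\beta\ge30/\Delta$ and $\kappa=0$.

For $\pi\in\Pi$, write $d_s=\mu_{z_s}(\pi(z_s))-\mu_{z_s}(a_s)$ for the master's regret in round $s$.

**Lemma 2 (Regret on a segment).** *With probability at least $1-\Lambda\delta$, the following holds for all admissible triples, all $\pi\in\Pi$, all runs $c$ of learners in $Q$, and all initial segments $I$ of their lifetimes:*
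$$(1-\theta)\sum_{s\in I}d_s\le\frac{2(1+\theta)}\rho\big(B(\rho|I|)+\ell\big)+\Gamma_\beta(c,I)+\beta\ell+\kappa|I|.\tag{4}$$

*Proof of Theorem 1.* Work on the event of Lemma 2, and let round $t$ lie in epoch $e$. Take covers from (S3) for the earlier epochs and from (S2) for epoch $e$. Together they cover $[1,t]$, so
$$\sum\lambda|I|=t,\qquad\sum\lambda\le JW=\rho\Lambda.$$
We multiply (4) by $\lambda$ and sum over the cover.

Apply Jensen's inequality, placing the unused weight $\rho\Lambda-\sum\lambda$ at $0$, where $B(0)\ge0$. This gives
$$\sum\lambda B(\rho|I|)\le\rho\Lambda B(t/\Lambda).$$

Next consider the terms $\Gamma_\beta$. In an epoch $e'<e$, the dropped run contributes at most $-L2^{e'}$. By Lemma 1, that epoch contributes at most
$$Wh(2^{e'}+\beta)-3Wh2^{e'}=Wh\beta-Wh2^{e'+1}.$$
Epoch $e$ contributes at most $Wh\beta+Wh2^e$. If $e>1$, the term $Wh2^e$ is cancelled by epoch $e-1$. If $e=1$, it is at most $Wh\beta$. Therefore
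$$\sum\lambda\Gamma_\beta(c,I)\le2JWh\beta\le4\rho\Lambda\beta\ell.$$

Writing $\gamma=\rho\beta$ and maximizing over $\pi$, we obtain
$$(1-\theta)\operatorname{Reg}(t,\Pi)\le2(1+\theta)\Lambda\big(B(t/\Lambda)+\ell\big)+5\Lambda\gamma\ell+\kappa t.\tag{5}$$

To prove (1), we may assume $t>16\Lambda\ell$, since otherwise the regret is at most $t\le4\sqrt{\Lambda t\ell}$. Then $\gamma_0=\sqrt{t/(\Lambda\ell)}$ satisfies $\gamma_0\ge4$ and $\gamma_0/\rho\le\gamma_0\Lambda\le T$. So some admissible triple has $\theta=0$ and $\gamma\in[\gamma_0,2\gamma_0]$. With it, (5) gives
$$\operatorname{Reg}(t,\Pi)\le2\Lambda B(t/\Lambda)+41\sqrt{\Lambda t\ell}.$$

To prove (2), we may assume $T\ge30/(\rho\Delta)$, since otherwise the regret is at most $30\Lambda/\Delta$. Then some admissible triple has $\theta=1/2$ and $\gamma\le60/\Delta$. With it, (5) gives
$$\operatorname{Reg}(t,\Pi)\le6\Lambda B(t/\Lambda)+606\Lambda\ell/\Delta.\qquad∎$$

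### B.1 Proof of Lemma 1

Fix an epoch, and freeze the variables of a run when it is dropped or stopped. Since $g_{c,t}\ge-1$ and $b\ge2$, all $X_{c,k}$ remain positive. Define
$$\Phi_c=\frac{G_c}b+\frac1J\sum_kX_{c,k}.$$
A new run has $\Phi_c=1$. In round $t$, the value $\Phi_c$ of an active run changes by $w_cg_{c,t}/b$. These changes sum to zero, because
$$\sum_cq_cg_{c,t}=r_t(p_t/p_t-1)=0.$$
Thus $\sum_c\Phi_c$, taken over the runs started so far in the epoch, equals their number, which is at most $N$.

The dropping rule gives $G_c\ge-Lb-1\ge-(L+1)b$. Hence
$$\sum_c\frac1J\sum_kX_{c,k}\le N(L+2).$$
It follows that $\sum_{c\text{ active}}w_c\le N(L+3)=1/\rho$. As $w_c\ge1$, we get $q_c\ge\rho$.

It also follows that
$$X_{c,k}\le JN(L+2)\le4JNWh=e^{h/2}\cdot h/2\le e^h.$$
Let $\beta'=\max\{b,\beta\}$, which equals $2^kb$ for some $k\in\{0,\dots,J-1\}$. Evaluate $X_{c,k}$ at the end of $I$ and use $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$. This gives
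$$\Gamma_\beta(c,I)\le\sum_{s\in I}\big(g_{c,s}-g_{c,s}^2/\beta'\big)\le\beta'\ln X_{c,k}\le h(b+\beta).$$

Finally, by (S3), epoch $e$ can end only after a drop, which takes at least $L2^e\ge2^{e+1}$ rounds. So epoch $e+1$ begins only if $e+1\le\log_2T$. ∎

### B.2 Proof of Lemma 2

Number the runs in the order in which they start. There are at most $JN$ of them. Fix a number, and condition on the past at the moment when that run $c$ starts. Suppose $c$ is a run of a learner in $Q$.

For a round $s$ in its lifetime, let $f_s$ indicate that $c$ is fed, and let
$$d_s^c=\mu_{z_s}(\pi(z_s))-\mu_{z_s}(a_s^c).$$
Write $\mathbb E_s$ and $\mathbb P_s$ for conditioning on the past, on $z_s$, and on all proposals of round $s$. Then $\mathbb P_s(f_s=1)=\rho$.

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $e^\ell$ with probability at most $e^{-\ell}$.

**Step 1: the run keeps its guarantee.** The probability of feeding does not depend on the past, the instance or the proposals. Given $f_s=1$, the feedback is drawn from $z_s$ at $a_s^c$. We can therefore generate the same process by tossing independent $\rho$-coins for all remaining rounds in advance. On heads, the proposal of $c$ is played and $c$ is fed. On tails, the round is drawn from its conditional law given $f_s=0$. The coins are ignored once $c$ is inactive.

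If the guarantee is for oblivious environments, condition on the coins. The heads select a fixed subsequence of the instances, which lies in $\mathcal S$. Until it becomes inactive, $c$ interacts with this subsequence exactly as its learner would on its own. Continuing it fictitiously afterwards gives a complete execution, to which the guarantee applies.

If the guarantee is for adaptive environments, consider an environment that simulates the coins, the original environment, the master and the other runs. It also samples the proposals of $c$ in unfed rounds, whose law is determined by the history of $c$. It presents only the fed rounds to the learner, and it ends the game when $c$ becomes inactive. This environment is adaptive and produces a subsequence of a member of $\mathcal S$, so it belongs to $\mathcal E$.

In both cases, with probability at least $1-\delta$, the regret of $c$ on its first $n$ fed rounds is at most $B(n)$, for every $n$ that it reaches.

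**Step 2: the number of fed rounds.** We have $\mathbb E_se^{f_s}\le e^{2\rho}$. By Ville's inequality, with probability at least $1-e^{-\ell}$, every initial segment satisfies $\sum_{s\in I}f_s\le2\rho|I|+\ell$.

Apply Step 1 to the first $\lfloor2\rho|I|\rfloor$ fed rounds in $I$, or to all of them if there are fewer. At most $\ell+1$ fed rounds remain, and each adds at most $1$. Since $B(2x)\le2B(x)$,
$$\sum_{s\in I}f_sd_s^c\le B(2\rho|I|)+\ell+1\le2\big(B(\rho|I|)+\ell\big).\tag{6}$$

**Step 3: from the run to the master.** Fix $\pi$ and an admissible triple. Write $g=g_{c,s}$ and
$$y=\mathbb P_s\big(a_s\ne\pi(z_s)\big),\qquad y'=\mathbf 1\{a_s^c\ne\pi(z_s)\},\qquad v=y+y'\le2.$$
Let $p=\mathbb P_s(a_s=a_s^c)$. Then $p\ge\rho$ by Lemma 1, and $1-p\le v$. The definition of $g$ gives $|g|\le1/\rho$ and
$$\mathbb E_sg=\mathbb E_sd_s-d_s^c,\qquad\mathbb E_sg^2\le p\Big(\frac1p-1\Big)^2+(1-p)=\frac{1-p}p\le\frac v\rho.$$

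Define
$$U_s=(1-\theta)d_s-(1+\theta)\frac{f_sd_s^c}\rho-g+\frac{g^2}\beta.$$
Since $\rho\beta\ge4$, we have $|g-g^2/\beta|\le\frac32|g|$, and so $|U_s|\le4/\rho\le\beta$. Moreover,
$$\mathbb E_sU_s\le-\theta(\mathbb E_sd_s+d_s^c)+\frac v{\rho\beta},\qquad
\mathbb E_sU_s^2\le3\Big(y+\frac{9y'}{4\rho}+\frac{9v}{4\rho}\Big)\le\frac{14v}\rho.$$
Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
$$\beta\ln\mathbb E_se^{U_s/\beta}\le-\theta(\mathbb E_sd_s+d_s^c)+\frac{15v}{\rho\beta}\le\kappa.$$
For $\theta=0$, the last inequality uses $v\le2$. For $\theta=1/2$, it uses $\mathbb E_sd_s+d_s^c\ge\Delta v$ and $\rho\beta\ge30/\Delta$.

By Ville's inequality, with probability at least $1-e^{-\ell}$, every initial segment satisfies $\sum_{s\in I}U_s\le\beta\ell+\kappa|I|$. Together with (6), this is (4).

**Step 4: union bound.** There are at most $2J$ admissible triples. The total failure probability is therefore at most
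$$JN\big(\delta+(1+2J|\Pi|)e^{-\ell}\big)\le JN\delta\,(1+3J/\Lambda)\le\Lambda\delta.\qquad∎$$

## C Analysis of the Schedulers

### C.1 Proof of Theorem 3

For part 1, by Theorem 1 it suffices to show that Section 4.1 describes an $(n^2,3)$-scheduler.

It starts at most $n$ batches of at most $n$ runs. In every round, the living learners contain some $Q'\in\mathcal Q$, which is nonempty. This proves (S1).

Fix $Q\in\mathcal Q$ and a round $t$. Since $Q$ intersects the set $Q'$ that is alive during round $t$, some learner $\mathbb A\in Q$ is alive during that round. None of its runs was dropped or stopped in an earlier round of the epoch. Its first run therefore covers the epoch up to $t$, which proves (S2).

If the epoch ends at $t$, some learner in $Q$ has died. Its dropped run has a lifetime $[s,\tau]$ with $\tau\le t$. Cover the epoch with the following segments, each of weight one, omitting any that are empty:

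- the first run of $\mathbb A$, up to round $s-1$;
- the dropped run;
- the run of $\mathbb A$ that started in round $\tau+1$.

This proves (S3).

For part 2, let $Q,Q'\in\mathcal Q$ be disjoint. Let every learner in $Q$ be the first learner of Proposition 1(1), and let all the others be the second. Take $\delta=1/T$. A price $\Lambda=o(T^{1/4})$ would give, by (1) and with probability $1-o(1)$, regret $o(T^{3/4})$ for the first guarantee and $o(T)$ for the second. This contradicts the proposition. ∎

### C.2 Proof of Theorem 2

The theorem follows from Theorem 1 and the next lemma, since $N=O(M\ln M)$ and $W=O(\ln^2M)$.

**Lemma 3.** *The scheduler of Section 4.2 never has more than $2M$ slots. It is an $(N,W)$-scheduler for $\{Q_1,\dots,Q_M\}$ with*
$$N=4(H+2)M,\qquad W=1+(H+2)(2+\log_2M).$$

*Proof.* **Number of slots.** Consider the state after any round of an epoch. Let $D$ be the number of drops so far in the epoch, and let $S=\sum_jm_j$. The number of slots never decreases within the epoch. Doubling from size $m$ adds $m$ slots and uses at least $Hm$ new drops, so
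$$S\le M+D/H.\tag{7}$$

Order the indices by the round in which they became paid, breaking ties arbitrarily and putting unpaid indices last. Let $i$ be the $u$-th index from the end. Whenever $i$ is chosen as a partner, at least $u$ indices are unpaid and fewer than $S$ runs are active. By the rule for choosing partners, $i$ is never the partner of more than $S/u+1$ active runs.

Every dropped run with partner $i$ was active in the round in which $i$ became paid. Indeed, it started while $i$ was unpaid, and an earlier drop would have paid $i$ earlier. So at most $S/u+1$ runs with partner $i$ have been dropped. Summing over $u$ and using (7),
$$D\le M+S(1+\ln M)\le M(2+\ln M)+D/2.$$
Thus $D\le HM$, and (7) gives $S\le2M$.

**Number of runs.** While $m_j=m$, index $j$ starts:

- $m$ runs to fill its slots initially;
- fewer than $Hm$ runs to replace dropped ones;
- at most $m$ runs because of rule (c).

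This is at most $(H+2)m$ runs. Summing over the sizes $1,2,4,\dots,m_j$ and over $j$ gives at most $2(H+2)S\le N$ runs. An unpaid partner exists until the epoch ends, so all slots are full in every round. This proves (S1).

**Covers.** Fix $j$. Give weight $1/m$ to each run that $j$ starts while $m_j=m$. These are runs of learners in $Q_j$. By rule (b), in every round $j$ owns exactly $m_j$ active runs, each of weight $1/m_j$. Truncated at any round $t$, its runs therefore form a $Q_j$-cover of the epoch up to $t$.

Each size contributes weight at most $H+2$, and there are at most $2+\log_2M$ sizes. So the weight is at most $W-1$, which proves (S2).

If the epoch ends, then $j$ became paid in some round $\tau$, through a dropped run with partner $j$ and lifetime $[s,\tau]$. This is also a run of a learner in $Q_j$. Cover the epoch with:

- the runs owned by $j$ that started before $s$, truncated at $s-1$, with the weights above;
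- the dropped run, with weight $1$;
- the runs owned by $j$ that started after $\tau$, with the weights above.

By rule (c), the last group includes every run owned by $j$ that is active after $\tau$. Hence this is a $Q_j$-cover of weight at most $W$, which proves (S3). ∎

### C.3 Proofs of the Corollaries

*Proof of Corollary 1.* Guarantees with $R_i>\sqrt T$ hold trivially. Group the others by $\lfloor\log_2R_i\rfloor$, and keep the last index in each group. At most $1+\log_2T$ indices remain. If at most one remains, the claim is immediate.

Otherwise, Theorem 2 applies to the kept indices with $\Lambda=\operatorname{polylog}(T)$. Let $i'$ be the kept index in the group of $i$. Then
$$\mathcal E_i\subseteq\mathcal E_{i'},\qquad\Pi_i\subseteq\Pi_{i'},\qquad R_{i'}\le2R_i,\qquad\ln|\Pi_{i'}|\le4R_i^2.$$
The claim follows from (1) applied to guarantee $i'$. ∎

*Proof of Corollary 2.* Necessity is immediate. For sufficiency, apply Theorem 2 with the constant bounds $B_i=T^{\alpha_i+o(1)}$ and $\delta=T^{-c}$, for a small enough $c>0$. We have $\Lambda,\ell\le T^{o(1)}$ and $\Lambda\delta=T^{-\Omega(1)}$. So (1) gives regret at most
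$$T^{\alpha_i+o(1)}+T^{1/2+o(1)}=T^{\alpha_i+o(1)}.$$
For $0\le\alpha<1/2$, Proposition 1(3) shows that the exponents $(\alpha,\dots,\alpha)$ can be achievable in pairs without being jointly achievable. ∎
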